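# A Neck of Width One Suffices for Extended Fiducial Inference in Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are often fitted to a few noisy measurements, so their output needs reliable error bars. Extended fiducial inference (EFI) obtains them by imputing the measurement errors and passing these through a hyper-network with a narrow neck. The existing consistency theorem for the resulting inverse mapping needs eigenvalue and uniqueness conditions, and a temperature that shrinks with the number of parameters. It determines neither how narrow the neck may be nor the coverage of the intervals.

We prove that a neck of width one suffices. Once the other layers are wide enough, every near-maximizer of the EFI objective recovers the whole inverse mapping, and recovers the law of the imputed errors in total variation. This holds at every temperature and penalty, for nonlinear equations, for any error density, and with all weights bounded by one. We also determine the cost of a narrow neck. If the solutions form an $r$-dimensional family, a PINN of fixed size needs a neck of width at least $r$. A narrower neck costs order $\log(1/\epsilon)$ extra units at temperature $\epsilon$, which is optimal for rectified power activations. Finally, we prove finite-sample coverage bounds for linear equations, and asymptotically exact and efficient coverage for nonlinear ones.

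**Keywords:** Fiducial Inference, Frequentist Coverage, Hyper-Network, Partial Differential Equation

## 1 Introduction

A physics-informed neural network (Raissi et al., 2019) represents the solution of a differential equation by a network fitted jointly to measurements and to the equation. The number $p$ of parameters usually far exceeds the number $n$ of noisy measurements. Bayesian and dropout error bars then depend strongly on the prior or the dropout rate.

Extended fiducial inference (Liang et al., 2025) takes another route. It imputes the random errors in the data and learns a second network, the $w$-network, that maps data and errors to parameters. Shih et al. (2025) brought EFI to PINNs by making the last hidden layer of the $w$-network a narrow *neck* of width $d_h\prec n$. (We write $a\prec b$ for $a/b\to0$.) Their Theorem 3.2 states that the learned inverse mapping is consistent. It assumes two-sided eigenvalue bounds for the neck, a non-empty zero-energy set, a unique maximizer in a compact weight space, and a temperature

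$$\epsilon\prec\min\Big\{\frac{n}{p^2d_h^2},\ \frac{h}{p\,d_h}\Big\},\tag{1}$$

where $h$ is the depth of the $w$-network.

Two questions remain. First, the consistency proved there concerns the value of the mapping at the true errors. A network that ignores its input and returns a good point estimate is consistent in that sense, yet its intervals have length zero. *Does EFI learn how the solution varies with the errors?* Second, all uncertainty must pass through the neck. *How narrow can it be?*

This paper answers both questions with three results.

- **Consistency of the whole mapping with $d_h=1$.** Theorem 3.2 bounds the error of the inverse mapping and the Kullback–Leibler error of the imputation together. It removes (1) and the eigenvalue, zero-energy and uniqueness conditions, and it holds for each fixed $n$. Its requirement is that the layers other than the neck be wide enough.
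- **The cost of a narrow neck.** Theorem 3.3 gives upper and lower bounds on the size of the PINN as a function of $d_h$. They match in the Poisson example of Section 4.1.
- **Coverage for the learned network.** Theorems 3.4 and 3.5 show that the fiducial intervals attain their nominal level. For nonlinear equations with Gaussian errors this holds even at a fixed temperature.

**Related Work.** Liang et al. (2025) proved consistency of the inverse mapping for fixed or slowly growing $p$, and Kim and Liang (2025) for $p=O(n^\zeta)$ with $\zeta<1$. Our target is a tempered form of the generalized fiducial distribution of Hannig et al. (2016). Li and Hannig (2020) approximate its inverse mapping by a network, and Borgert and Hannig (2024) prove a Bernstein–von Mises theorem for the exact distribution. Recent Bayesian guarantees concern contraction for PINNs (Zhao and Lu, 2026), debiased PINN posteriors (Atchadé and Mukherjee, 2026), and Gaussian process solvers (Gaudlitz and Wang, 2026). These do not treat a mapping learned from the EFI objective.

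Our constructions borrow from approximation theory. Encoding a discrete set in a scalar sum appears in Zaheer et al. (2017), and packing quantized inputs into one number in Vardi et al. (2022). Uniform approximation through such a sum is impossible in general (Wagstaff et al., 2022), but we need only approximation in measure. Sharma et al. (2023) showed that a few random biases can make a network universal. Closest to Theorem 3.3 is the size–noise trade-off of Bailey and Telgarsky (2018) for ReLU generators in Wasserstein distance. In EFI, the code must be an average of per-observation outputs, their disagreement is penalized, and the law of the noise depends on the network.

## 2 A Short Review of EFI

Let $u_\theta$, $\theta\in\mathbb R^p$, be the *data modeling network*. The noisy observations $y_1,\dots,y_n$ are taken at sites $x_1,\dots,x_n$, and their error vector has a known density $\pi_0$. For a candidate error vector $z$, the $w$-network $\hat g$ produces

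$$\hat\theta_i=\hat g(y_i,x_i,z_i,w),\qquad \bar\theta(z)=\frac1n\sum_{i=1}^n\hat\theta_i .$$

The map $z\mapsto u_{\bar\theta(z)}$ is the learned inverse mapping. Given a misfit $\mathcal E(z,u)\ge0$ and a penalty $\eta\ge0$, the energy is

$$U(z,w)=\mathcal E(z,u_{\bar\theta(z)})+\eta\sum_{i=1}^n\|\hat\theta_i-\bar\theta\|^2.\tag{2}$$

As in the theory of Shih et al. (2025), we put no prior on $w$. The EFI objective and the imputation law at temperature $\epsilon$ are

$$L(w)=\int\pi_0(z)e^{-U(z,w)/\epsilon}dz,\qquad P_w(dz)=\frac{\pi_0(z)e^{-U(z,w)/\epsilon}}{L(w)}\,dz .$$

The EFI algorithm alternates Langevin steps for $P_w$ with stochastic gradient ascent on $\log L$. The *fiducial distribution* of a functional $b(u)$ is the law of $b(u_{\bar\theta(z)})$ under $z\sim P_w$, at the limiting weights.

The proof in Shih et al. (2025) works with a global maximizer (see their Assumption A4.2 and the lemma after it). We instead keep track of the optimization error

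$$\mathrm{opt}(w)=\sup_{w'}\log L(w')-\log L(w),$$

so that our bounds apply to whichever weights the algorithm returns.

## 3 EFI for PINNs with a Neck of Arbitrary Width

### 3.1 Formulation for PDEs

Let $\Omega\subset\mathbb R^d$ be compact. Let $\mathcal U$ be the space of $C^k$ functions on $\mathbb R^d$, possibly vector-valued, with the $C^k(\Omega)$ seminorm. The data-generating equations are

$$y=\mathcal A(u^*)+z^*,\qquad \rho(u^*)=0,\qquad z^*\sim\pi_0 .\tag{3}$$

Here $\mathcal A:\mathcal U\to\mathbb R^n$ collects the noisy measurements of the solution, the forcing and the boundary values. The functional $\rho:\mathcal U\to[0,\infty)$ is the residual of the noise-free physics, in an integral norm or at collocation points. We assume only that $\mathcal A$ and $\rho$ are continuous. The misfit is

$$\mathcal E(z,u)=\|y-\mathcal A(u)-z\|^2+\lambda\rho(u)^2,\qquad\lambda>0 .$$

Unequal weights on the observations can be absorbed by rescaling, so (2) is the energy of Shih et al. (2025) for forward problems. In inverse problems we read each unknown coefficient from an additional output of the data modeling network, evaluated at a fixed point. Shih et al. take it directly from the $w$-network.

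The ideal inverse mapping $G(z)$ minimizes $\mathcal E(z,\cdot)$, and so solves (3) whenever the errors $z$ permit a solution. We do not need the minimum to be attained. Define

$$U_*(z)=\inf_{u\in\mathcal U}\mathcal E(z,u),\qquad L_*=\int\pi_0e^{-U_*/\epsilon}dz,\qquad P_*(dz)=\frac{\pi_0e^{-U_*/\epsilon}}{L_*}\,dz .$$

These quantities involve neither network. Writing $\mathbb E_w$ for expectation under $P_w$, we measure the error of EFI by

$$\mathrm{Err}(w)=\mathrm{KL}(P_w\,\|\,P_*)+\frac1\epsilon\,\mathbb E_w\big[\mathcal E(z,u_{\bar\theta(z)})-U_*(z)\big].$$

Both terms are non-negative. The first is the imputation error. The second is the error of the inverse mapping, averaged over the imputed errors. It is expressed through $u_\theta$ because $\theta$ is not identifiable.

### 3.2 Consistency of the Inverse Mapping

Call $\Delta(w)=\log\{L_*/L(w)\}$ the *likelihood gap*. The next lemma is a form of the Gibbs variational identity, familiar from the EM algorithm (Neal and Hinton, 1998).

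**Lemma 3.1.** *For every $w$,*

$$\Delta(w)=\mathrm{Err}(w)+\frac\eta\epsilon\,\mathbb E_w\sum_{i=1}^n\|\hat\theta_i-\bar\theta\|^2,\qquad \mathrm{TV}(P_w,P_*)\le\Delta(w).$$

It therefore suffices to find one network with a small gap, since every near-maximizer then inherits its accuracy.

Two obstacles stand in the way. The neck confines $\bar\theta$ to an affine space of dimension at most $d_h$. The penalty is more restrictive still. If $\eta>0$ and $U(z,w)=0$, then $z=y-\mathcal A(u_{\hat\theta_1})$, so the zero-energy set lies on a curve parameterized by $z_1$, however wide the neck is.

A large data modeling network overcomes both obstacles at positive temperature. Each observation writes its quantized error into its own digit of a scalar code, and averaging assembles the digits. The code moves some biases of the data modeling network by an amount too small to incur an appreciable penalty. Later layers amplify and decode it. We use the following setting.

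> $(*)$ Both networks have at least two hidden layers. The data modeling network has a non-polynomial activation $\psi\in C^k(\mathbb R)$, which is smooth near some $\omega_0\in(-1,1)$ where $\psi,\psi',\psi''$ are non-zero. The $w$-network has activation $\Psi(\omega)=\max(\omega,\varsigma\omega)$ with $0\le\varsigma<1$. Its last hidden layer is the neck, and its output layer is affine. The entries of $w$ range over the real numbers of modulus at most $B$, where $1\le B\le\infty$.

This covers the tanh and softplus PINNs and the leaky ReLU $w$-networks of Shih et al. (2025). It also covers the rectified powers $\psi(\omega)=\max(\omega,0)^\nu$ with integer $\nu\ge\max(2,k+1)$.

**Theorem 3.2.** *Assume $(*)$, and suppose $y_1,\dots,y_n$ are distinct, as holds almost surely. Fix the depths of the networks, any neck width $d_h\ge1$, any error density $\pi_0$, any $\eta\ge0$, and any $\lambda,\epsilon,\delta>0$. There is $N_0<\infty$ such that, whenever all hidden layers other than the neck have width at least $N_0$, every $w$ satisfies*

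$$\max\{\mathrm{Err}(w),\ \mathrm{TV}(P_w,P_*)\}\le\Delta(w)\le\delta+\mathrm{opt}(w).$$

The proof is in Appendix A2. There is no upper bound on $p$. In contrast with (1), enlarging the networks never forces a lower temperature.

### 3.3 The Cost of a Narrow Neck

The width $N_0$ from our proof is very large. To isolate the part of the size that is due to the neck and the penalty, we compare EFI with an inverse mapping subject to neither.

A *circuit* is a layered network in which each hidden unit applies $\psi$, the identity, or the square. Let $\Phi_0(x,a)$ be a circuit with $a\in\mathbb R^s$, and let $\Gamma\in[-1,1]^{s\times n}$. The mapping $z\mapsto\Phi_0(\cdot,\Gamma z)$ uses $s$ linear statistics of the errors; the choice $\Gamma=I_n$ is allowed. Its objective and gap are

$$L_0=\int\pi_0(z)e^{-\mathcal E(z,\Phi_0(\cdot,\Gamma z))/\epsilon}dz,\qquad\Delta_0=\log(L_*/L_0).$$

**Theorem 3.3.** *Assume $(*)$ with $B=\infty$, distinct $y_i$, $\pi_0=N(0,\sigma^2I_n)$, and $\epsilon,\delta\in(0,1]$. Let $\eta\ge0$ be arbitrary.*

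*(i) (Upper bound) Suppose $a\mapsto\mathcal E(z,\Phi_0(\cdot,a))^{1/2}$ is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$ for every $z$, with $\Lambda>0$. Put $T=\log\{8/(\delta L_0)\}$. For each $d_h\ge1$ there are networks and weights with $\Delta(w)\le\Delta_0+\delta$. The data modeling network has the layers of $\Phi_0$, at most doubled in width, preceded by extra layers of width at most $d+7s$. One extra layer suffices if $d_h\ge s$. Otherwise their number is at most*

$$C_0\Big\lceil\frac s{d_h}\Big\rceil\log\Big\{2nT\Big(1+\frac{\Lambda\sigma}{\delta\sqrt\epsilon}\Big)\Big\},$$

*where $C_0$ is an absolute constant.*

*(ii) (Lower bound) Suppose each $\mathcal A_i$ is a point evaluation, and $\{\mathcal A(u):\rho(u)=0\}$ contains a $C^1$ submanifold of dimension $r>d_h$. Then every $w$-network with neck width $d_h$, of any size and with any weights, satisfies*

$$\mathrm{Err}(w)\ge\frac{r-d_h}{2}\log\frac1\epsilon-C_1-C_2 .$$

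*The constant $C_1$ depends on neither $\epsilon$ nor the networks. For tanh and softplus, $C_2$ depends only on $n$ and the architecture of the data modeling network. For a rectified power network with $N$ hidden units, one can take $C_2=C(n,\nu)N$.*

The proof is in Appendix A3. Part (ii) shows that Theorem 3.2 would be false without a size requirement on the data modeling network, even if that network represents every solution exactly.

### 3.4 Coverage of Fiducial Intervals

Let $\hat w$ be any measurable choice of weights. Let $I_\alpha$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of the fiducial distribution of $b(u)$. We write $\Pr$ for probability over the data.

By Theorem 3.2, $\inf_w\Delta(w)$ decreases to zero almost surely as the widths grow. For a given $u^*$, there are thus non-random widths, with $d_h=1$, such that $\Pr\{\Delta(\hat w)>\delta\}\le\delta$ whenever $\mathrm{opt}(\hat w)\le\delta/2$. The networks enter the next two theorems only through the gap.

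We begin with linear equations, for any design and without normality.

**Theorem 3.4.** *Let $\mathcal A$ be linear and $\rho(u)=\|\mathcal Lu-f\|$, where $\mathcal L$ is a linear map into a Hilbert space. Let $b$ be a linear functional that does not vanish identically on $\ker\mathcal L$ and satisfies*

$$b(e)^2\le\kappa^2\big(\|\mathcal Ae\|^2+\lambda\|\mathcal Le\|^2\big),\qquad e\in\mathcal U.\tag{4}$$

*Let the errors be independent, with absolutely continuous densities of finite Fisher information. There are $c\in\mathbb R^n$ and $C<\infty$, independent of $u^*$, $\epsilon$, $\eta$ and the networks, such that*

$$\mathbb E_w\big\{b(u_{\bar\theta(z)})-b(u^*)-c^\top(z^*-z)\big\}^2\le\kappa^2\epsilon\,\Delta(w)\tag{5}$$

*for every $w$. Moreover, for all $\alpha\in(0,1)$ and $\delta>0$,*

$$\big|\Pr\{b(u^*)\in I_\alpha\}-(1-\alpha)\big|\le C\sqrt\epsilon+4\delta+2\Pr\{\Delta(\hat w)>\delta\}.$$

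When $G(z)$ exists, $b(G(z))=b(u^*)+c^\top(z^*-z)$. So (5) is a mean squared error bound for the inverse mapping, with no factor of $p$ or $d_h$.

For nonlinear equations we take $S$ fixed sensors with $m$ replicates each, as in the simulations of Shih et al. (2025). Thus $n=Sm$, and $\mathcal A(u)$ repeats a vector $\mathcal S(u)\in\mathbb R^S$ $m$ times. Put $M=\{\mathcal S(u):\rho(u)=0\}$ and $\mu^*=\mathcal S(u^*)$. For a continuous functional $b$, we assume the following local stability condition.

> **(S)** Near $\mu^*$, the set $M$ is an embedded $C^1$ submanifold of dimension $r$, with tangent space $\mathcal T$ at $\mu^*$. There are $\kappa,c_0>0$ and a $C^1$ function $\tilde b$ such that
> $$\mathrm{dist}(\mathcal S(u),M)+|b(u)-\tilde b(\mathcal S(u))|\le\kappa\rho(u)$$
> whenever $\|\mathcal S(u)-\mu^*\|\le c_0$ and $\rho(u)\le c_0$. The projection $g$ of $\nabla\tilde b(\mu^*)$ onto $\mathcal T$ is non-zero.

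**Theorem 3.5.** *Assume (S) and independent $N(0,\sigma^2)$ errors. Let $n\to\infty$ with $\epsilon\le1$, $\log(1/\epsilon)\prec n\prec\lambda$, and $\Delta(\hat w)\to0$ in probability. Let $\zeta\sim N(0,\sigma^2I_S)$ be $\sqrt m$ times the vector of sensor averages of $z^*$. Then the Kolmogorov distance between the fiducial distribution of $\sqrt m\{b(u)-b(u^*)\}$ and $N(g^\top\zeta,\sigma^2\|g\|^2)$ tends to zero in probability. Consequently,*

$$\Pr\{b(u^*)\in I_\alpha\}\to1-\alpha .$$

The fiducial samples are therefore $\sqrt n$-consistent, and the limiting variance $\sigma^2\|g\|^2$ is the Cramér–Rao bound. The temperature may stay fixed. The condition $n\prec\lambda$ asks that the noise-free physics outweigh the data. If the residual is summed over collocation points, $\lambda$ is proportional to their number.

Stability conditions such as (4) and (S) generally require $\rho$ to be an integral norm. Appendix A6 shows that sufficiently fine collocation gives the same conclusions.

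## 4 Examples

### 4.1 The 1-D Poisson Equation

Shih et al. (2025) study $\beta u''=f$ on $[-0.7,0.7]$, with $f$ known and $m$ Gaussian measurements at each endpoint. With the $L^2$ residual, (4) holds for $b(u)=u(x)$.

Any two boundary values are attained by an exact solution. Hence $U_*(z)$ is the within-sensor sum of squares of $y-z$. At every temperature, the two sensor averages of $z$ are then independent $N(0,\sigma^2/m)$ variables under $P_*$. At relative position $t\in[0,1]$, the ideal fiducial distribution of $u(x)$ is normal with variance $\sigma^2\{t^2+(1-t)^2\}/m$.

For $\sigma=0.05$ and $m=10$, the 95% intervals have average width

$$2\times1.96\times\frac{0.05}{\sqrt{10}}\int_0^1\sqrt{t^2+(1-t)^2}\,dt\approx0.0503 .$$

Table 1 of Shih et al. (2025) reports $0.0504$, with standard error $0.0005$. Their widths at three other noise levels are within 11% of the same formula.

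This example also shows that Theorem 3.3 is sharp. Suppose $u^*$ is computed by a circuit, as any polynomial is. Then $G(z)=\Phi_0(\cdot,\Gamma z)$ for a fixed circuit, where $\Gamma$ forms the two sensor averages. We have $r=s=2$, $\Delta_0=0$ and $\Lambda=\sqrt n$. By (A3) below, $T=O(\log(1/\epsilon))$.

Fix the data and $\delta$. Let $N(\epsilon,d_h)$ be the least number of hidden units in a data modeling network for which $\mathrm{Err}(w)\le\delta$ is attainable. For rectified powers, as $\epsilon\to0$,

$$N(\epsilon,d_h)=O(1)\quad\text{if }d_h\ge2,\qquad N(\epsilon,1)\asymp\log(1/\epsilon).$$

For tanh and softplus the same upper bounds hold, and $N(\epsilon,1)\to\infty$.

### 4.2 A Non-linear Poisson Equation

Consider $0.01u''+0.7\tanh u=f$ with sensors at $\pm0.47$ and $\pm0.7$, also from Shih et al. (2025). We take $f$ as known and verify (S) for the $L^2$ residual and $b(u)=u(x)$.

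On $[-0.7,-0.47]$, the Dirichlet Green operator of $d^2/dx^2$ has supremum norm $0.23^2/8$, and $70\times0.23^2/8<1/2$. By the contraction principle, each pair $a$ of values at the first two sensors determines a unique solution $u_a$, which is $C^1$ in $a$. It extends to the whole interval because $\tanh$ is Lipschitz. So $M$ is a $C^1$ graph over $\mathbb R^2$.

If $u$ takes the values $a$ at these two sensors, the same contraction bounds $u-u_a$ and its derivative by $C\rho(u)$ between them. Gronwall's inequality extends the bound to the whole interval. This gives (S) with $\tilde b(\mu)=u_{(\mu_1,\mu_2)}(x)$, provided $g\ne0$. The functions $\partial u_a/\partial a_1$ and $\partial u_a/\partial a_2$ are independent solutions of the linearized equation. They have no common zero, so $g\ne0$ for every $x$.

## 5 Conclusion

With wide enough networks, maximizing the EFI objective recovers the inverse mapping through a single neck unit, at any penalty. Under stability conditions it also yields intervals with the correct coverage. For networks of fixed size, the neck must be at least as wide as the dimension of the solution family.

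The results have three limitations. We do not prove that stochastic gradient training makes $\mathrm{opt}(w)$ small. The economical networks of Theorem 3.3 use large weights, while the bounded weights of Theorem 3.2 require large widths. Finally, physical coefficients taken directly from the $w$-network cannot be amplified, and our upper bounds do not cover that parameterization.

# Appendix

Section A1 proves Lemma 3.1 and a lemma that realizes circuits within EFI. Sections A2–A5 prove Theorems 3.2–3.5 in order. Section A6 treats collocation.

## A1 Two Lemmas

### A1.1 Proof of Lemma 3.1

By definition,

$$\log\frac{dP_w}{dP_*}=\Delta(w)-\frac{U-U_*}{\epsilon}.$$

The last term is $P_w$-integrable, because $U\ge U_*$ and $xe^{-x}$ is bounded on $[0,\infty)$. Taking $\mathbb E_w$ and using (2) gives the identity. Also $dP_w/dP_*\le e^{\Delta(w)}$, so $P_w(A)-P_*(A)\le1-e^{-\Delta(w)}\le\Delta(w)$ for every event $A$. ∎

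### A1.2 Realizing a Circuit at Vanishing Penalty

**Lemma A1.** *Assume $(*)$ and distinct $y_i$. Let $\Phi(x,t)$, $t\in\mathbb R^{d_h}$, be a circuit whose first hidden layer has only identity and square units. Let $g_1,\dots,g_n:[-R,R]\to\mathbb R^{d_h}$ be piecewise affine with finitely many pieces, jumps being allowed. Put $t(z)=n^{-1}\sum_ig_i(z_i)$. For every $\gamma>0$ there are networks with neck width $d_h$, and weights, such that*

$$L(w)\ge\int_{[-R,R]^n}\pi_0(z)e^{-\mathcal E(z,\Phi(\cdot,t(z)))/\epsilon}dz-\gamma .$$

*(a) If $B=\infty$, the data modeling network can have the layers of $\Phi$, with two units in place of each square unit.*

*(b) Suppose $g_i\ge0$, and $\Phi$ consists of identity layers copying $(x,t)$, followed by one $\psi$-layer. Then $B=1$ suffices, after widening the layers other than the neck.*

**Proof.** *Step 1: the encoder.* Choose $c$ so large that the intervals $cy_i+[-R,R]$ are disjoint. Choose a vector $a$ with $g_i+a\ge0$ for all $i$, taking $a=0$ in case (b). There is a continuous, non-negative, compactly supported, piecewise affine map $g:\mathbb R\to\mathbb R^{d_h}$ with

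$$g(z_i+cy_i)=g_i(z_i)+a$$

for all $z_i\in[-R,R]$ outside arbitrarily short intervals around the jumps. We can thus make all $n$ equalities hold on a set $A\subset[-R,R]^n$ whose complement in the cube has $\pi_0$-probability at most $\gamma/2$.

Each coordinate of $g$ is a finite linear combination of shifted ReLUs, and

$$\max(\omega,0)=\frac{\Psi(\omega)+\varsigma\Psi(-\omega)}{1-\varsigma^2}.$$

So $g(z_i+cy_i)$ is a linear function of one hidden $\Psi$-layer. It is non-negative, so the remaining hidden layers, including the neck, can pass it on unchanged.

*Step 2: the decoder.* We use the finite-difference device of Pinkus (1999) and Kidger and Lyons (2020). Replace each identity unit and each square unit of $\Phi$, respectively, by

$$\frac{\psi(\omega_0+\tau\omega)-\psi(\omega_0)}{\tau\psi'(\omega_0)},\qquad\frac{\psi(\omega_0+\tau\omega)+\psi(\omega_0-\tau\omega)-2\psi(\omega_0)}{\tau^2\psi''(\omega_0)} .$$

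Absorb the outer affine maps into the next layer. By Taylor's theorem, these functions tend to $\omega$ and $\omega^2$ in $C^k$ on compact sets as $\tau\to0$. Composition preserves this convergence.

Regard the result as a $\psi$-network in $x$. The code $t$ enters only its first-layer biases, multiplied by $\tau$. Its parameter is therefore $\theta(t)=\theta_\tau+\tau Wt$, with $W$ independent of $\tau$. For each $t$, we have $u_{\theta(t)}\to\Phi(\cdot,t)$ in $\mathcal U$.

Let the output layer of the $w$-network be $v\mapsto\theta(v-a)$. For $z\in A$, we get $\bar\theta(z)=\theta(t(z))$, and the penalty is

$$\eta\tau^2\sum_i\|W\{g_i(z_i)-t(z)\}\|^2\longrightarrow0 .\tag{A1}$$

Hence $U(z,w)\to\mathcal E(z,\Phi(\cdot,t(z)))$ on $A$. Dominated convergence proves (a).

*Step 3: bounded weights.* In case (b), the first-layer entries of $\theta_\tau$ are $0$, $\tau$ or $\omega_0$, and its other entries are $O(1/\tau)$. Replace each hidden unit of the data modeling network by $N_\tau=\lceil C/\tau\rceil$ copies, dividing its outgoing weights by $N_\tau$. Supply each bias after the first layer through $N_\tau$ constant units of value $\psi(\omega_0)\ne0$ in the preceding layer.

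The function computed is unchanged. For large $C$ and small $\tau$, all entries of $\theta_\tau$ and $\tau W$ now lie in $[-1,1]$. Copying multiplies (A1) by $N_\tau$, so the penalty is $O(\tau)$ and still vanishes.

In the encoder, positive homogeneity of $\Psi$ lets us scale the first layer's weights and biases into $[-1,1]$. Copying its units then brings their outgoing weights into $[-1,1]$ as well. The neck is not copied. ∎

## A2 Proof of Theorem 3.2

We use Theorem 4.1 of Pinkus (1999): if $\psi\in C^k(\mathbb R)$ is not a polynomial, then one-hidden-layer $\psi$-networks approximate any $C^k$ function uniformly on compact sets, together with its derivatives up to order $k$.

Fix $\gamma>0$, and choose $R$ so that $[-R,R)^n$ has $\pi_0$-probability at least $1-\gamma$. Divide $[-R,R)$ into $K$ equal intervals, so that the resulting $K^n$ cells have diameter at most $\gamma$. Let $q(z_i)\in\{0,\dots,K-1\}$ index the interval containing $z_i$, and set

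$$g_i(z_i)=nK^{i-1}q(z_i).$$

Then $t(z)=\sum_iK^{i-1}q(z_i)$ labels the cells bijectively by $j=0,\dots,K^n-1$.

Pick a point $z^{(j)}$ in cell $j$, and $u_j\in\mathcal U$ with

$$\mathcal E(z^{(j)},u_j)^{1/2}<U_*(z^{(j)})^{1/2}+\gamma .\tag{A2}$$

Lagrange interpolation in $t$ gives a $C^k$ function of $(x,t)$ that equals $u_j(x)$ at $t=j$. By Pinkus's theorem and the continuity of $\mathcal E$, there is a one-hidden-layer network $\Phi$ such that all the inequalities (A2) hold with $\Phi(\cdot,j)$ in place of $u_j$. Put identity layers in front of $\Phi$ to reach the prescribed depth. There is at least one such layer.

Each function $z\mapsto\mathcal E(z,u)^{1/2}$ is 1-Lipschitz, and hence so is $U_*^{1/2}$. Therefore

$$\mathcal E(z,\Phi(\cdot,t(z)))^{1/2}\le U_*(z)^{1/2}+3\gamma,\qquad z\in[-R,R)^n .$$

The function $x\mapsto e^{-x^2/\epsilon}$ is $\epsilon^{-1/2}$-Lipschitz. Lemma A1(b) thus gives weights $w_0$ in $[-1,1]$, with a neck of width one, such that

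$$L(w_0)\ge L_*-2\gamma-3\gamma/\sqrt\epsilon .$$

Since $L_*>0$, a small enough $\gamma$ gives $\Delta(w_0)\le\delta$.

Let $N_0$ be the largest hidden width used. Networks with wider layers or a wider neck realize the same energy, by padding with zeros. In every such architecture, $\Delta(w)=\inf_{w'}\Delta(w')+\mathrm{opt}(w)\le\delta+\mathrm{opt}(w)$. Lemma 3.1 completes the proof. ∎

## A3 Proof of Theorem 3.3

### A3.1 Upper Bound

*Step 1: the precision required.* Note that $T>1$, and put

$$R=\sigma\sqrt{2(T+\log2n)},\qquad\gamma=\frac{\delta\sqrt\epsilon}{24n\Lambda\sqrt T}.$$

Write $\mathcal E_0(z)=\mathcal E(z,\Phi_0(\cdot,\Gamma z))$ and $A=\{z:\|z\|_\infty\le R,\ \mathcal E_0(z)\le\epsilon T\}$. The Gaussian tail bound gives

$$\int_{A^c}\pi_0e^{-\mathcal E_0/\epsilon}dz\le2e^{-T}=\delta L_0/4 .$$

Suppose $\|\hat a(z)-\Gamma z\|_\infty\le2n\gamma$ on $[-R,R]^n$. On $A$, replacing $\Gamma z$ by $\hat a(z)$ increases $\mathcal E_0/\epsilon$ by at most $\delta/6+\delta^2/(144T)\le\delta/5$. The new integral over the cube is at least

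$$e^{-\delta/5}(1-\delta/4)L_0>e^{-\delta}L_0 .$$

By Lemma A1(a), it remains to compute such an $\hat a$ from a code $t(z)$, using identity and square units. If $d_h\ge s$, take $g_i(z_i)=n\Gamma_{\cdot i}z_i$, padded with zeros, and one identity layer.

*Step 2: encoding when $d_h<s$.* Split the rows of $\Gamma$ into $d_h$ groups of size $J=\lceil s/d_h\rceil$, padding with zero rows. Each group uses one neck unit. Index the rows of a group by $j=0,\dots,J-1$, and put

$$q_j=\sum_{i=1}^n\lfloor\Gamma_{ji}z_i/\gamma\rfloor,\qquad Q=n(R/\gamma+1).$$

On the cube, $|q_j|\le Q$ and $|\gamma q_j-(\Gamma z)_j|\le n\gamma$. Let $K$ be the least power of two with $K\ge16Q^2$. The code

$$t=\sum_{j=0}^{J-1}q_jK^{-j-1}$$

is an average of step functions of the individual $z_i$, and $|t|\le2Q/K\le1/8$.

*Step 3: decoding.* We read the digits by angle doubling, in the spirit of Bailey and Telgarsky (2018) and Piantadosi (2018). Modulo 1, we have $K^jt\equiv(q_j+e_j)/K$, where $|e_j|\le2Q/K\le1/8$. Since $|\sin x-x|\le|x|^3/6$,

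$$\Big|\frac K{2\pi}\sin(2\pi K^jt)-q_j\Big|\le\frac18+\frac{4\pi^2(2Q)^3}{6K^2}<\frac12 .$$

Define the complex numbers

$$\chi_j=\big(1+2\pi\mathrm i\,tK^{-J}\big)^{K^{J+j}} .$$

For real $x$, we have $|\log(1+\mathrm ix)-\mathrm ix|\le x^2/2$. As $|2\pi t|<1$, it follows that $\chi_j=\exp(2\pi\mathrm iK^jt+e_j')$ with $|e_j'|\le K^{j-J}/2\le1/(2K)$. So $|\chi_j-e^{2\pi\mathrm iK^jt}|\le1/K$. Consequently,

$$\hat a_j=\frac{\gamma K}{2\pi}\operatorname{Im}\chi_j$$

is within $\gamma$ of $\gamma q_j$, and within $2n\gamma$ of $(\Gamma z)_j$.

*Step 4: size.* All the $\chi_j$ occur along one chain of $(2J-1)\log_2K$ complex squarings. Each squaring takes one layer of three square units, because

$$(a+\mathrm ib)^2=a^2-b^2+\mathrm i\{(a+b)^2-a^2-b^2\}.$$

Identity units carry $x$ and the values $\hat a_j$ already decoded. After the replacement in Lemma A1(a), each extra layer has at most $d+s+6d_h\le d+7s$ units. Finally, $R\sqrt T\le2\sigma T\sqrt n$ gives

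$$Q\le48n^3T\Big(1+\frac{\Lambda\sigma}{\delta\sqrt\epsilon}\Big).$$

Together with $K\le32Q^2$, this yields the stated depth. ∎

### A3.2 Lower Bound

We use two counting results.

- **(C1)** A list of $P\ge q$ polynomials of degree at most $D$ in $q$ variables realizes at most $2(2ePD/q)^q$ patterns of positive and non-positive values (Anthony and Bartlett, 1999, Theorem 8.3).
- **(C2)** Let a closed subset of $\mathbb R^q\times\mathbb R^{q'}$ be definable in an o-minimal structure. Any $P$ of its fibers in $\mathbb R^q$ realize at most $CP^q$ membership patterns, where $C$ depends only on the set (Basu, 2010, Theorem 2.1). The real field with the exponential function is o-minimal (Wilkie, 1996).

*Step 1: reduction to two integrals.* The vector $\bar\theta(z)$ lies in an affine space $\{\theta_0+Wt:t\in\mathbb R^{d_h}\}$. Put $\Sigma=\{\mathcal A(u_{\theta_0+Wt}):t\in\mathbb R^{d_h}\}$. Jensen's inequality gives

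$$\mathrm{Err}(w)\ge-\log\int e^{-\{\mathcal E(z,u_{\bar\theta(z)})-U_*(z)\}/\epsilon}dP_*\ge\log\frac{L_*}{L_\Sigma},$$

where

$$L_\Sigma=\int\pi_0(y-v)e^{-\mathrm{dist}(v,\Sigma)^2/\epsilon}dv .$$

Write a compact piece of the given submanifold as a graph over an $r$-dimensional ball. The points $v$ whose vertical distance to this graph is at most $\sqrt\epsilon$ have volume $c\epsilon^{(n-r)/2}$. At these points $U_*(y-v)\le\epsilon$, and $\pi_0(y-v)$ is bounded below. Hence

$$L_*\ge c'\epsilon^{(n-r)/2}.\tag{A3}$$

*Step 2: covering $\Sigma$.* Let $\ell=\lceil\epsilon^{-1/2}\rceil$. Divide each half-open unit cube of the integer lattice into $\ell^n$ equal half-open cells. We claim that $\Sigma$ meets at most $H\ell^{d_h}$ cells of each unit cube, with $\log H$ of the form stated for $C_2$.

Within a unit cube, the cell containing $\mathcal A(u_{\theta_0+Wt})$ is determined by $n(\ell+1)$ inequalities of the form $u_{\theta_0+Wt}(x_i)\ge c$. For tanh and softplus these define fibers of one closed definable set. Its parameters are $\theta_0$, $W$, $x_i$, $c$ and the output component. So (C2) proves the claim, uniformly in the weights.

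For a rectified power, fix which units are active at each site. There are at most $2^{nN}$ choices. For each choice, the outputs are polynomials in $t$ of degree at most $(\nu+1)^N$, since a layer turns degree $D$ into at most $1+\nu D$. Now (C1) gives $\log H\le C(n,\nu)N$.

*Step 3: integration.* A cell $A$ with center $v_A$ satisfies $\mathrm{dist}(v,A)^2\ge\|v-v_A\|^2/2-n\epsilon/4$. A Gaussian convolution then gives

$$\int\pi_0(y-v)e^{-\mathrm{dist}(v,A)^2/\epsilon}dv\le e^{n/4}\Big(\frac\epsilon{\sigma^2}\Big)^{n/2}\exp\Big\{-\frac{\|y-v_A\|^2}{2(\sigma^2+1)}\Big\}.$$

Sum over the cells that meet $\Sigma$, one unit cube at a time. This gives $L_\Sigma\le C(n,\sigma)H\epsilon^{(n-d_h)/2}$. Combining it with (A3) completes the proof. ∎

## A4 Proof of Theorem 3.4

*Step 1: the inverse mapping.* Put $\mathcal Ke=(\mathcal Ae,\sqrt\lambda\,\mathcal Le)$. Let $\Pi$ be the orthogonal projection onto the closure of the range of $\mathcal K$. By (4) and the Riesz representation theorem, $b(e)=\langle(c,c'),\mathcal Ke\rangle$ for some $(c,c')$ in this closure, of norm at most $\kappa$.

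With $v=z^*-z$, Pythagoras' theorem gives

$$\mathcal E(z,u^*+e)=\|(v,0)-\mathcal Ke\|^2=v^\top Qv+\|\Pi(v,0)-\mathcal Ke\|^2 .$$

Here $Q$ is a positive semidefinite matrix, and $v^\top Qv=U_*(z)$. Since $\langle(c,c'),\Pi(v,0)\rangle=c^\top v$, we obtain

$$\{b(e)-c^\top v\}^2\le\kappa^2\{\mathcal E(z,u^*+e)-U_*(z)\}.$$

Lemma 3.1 now gives (5).

Choose $e_0\in\ker\mathcal L$ with $b(e_0)=1$, and put $v_0=\mathcal Ae_0$. Then $v_0\in V:=\ker Q$ and $c^\top v_0=1$.

*Step 2: an exact pivot.* This step adapts the invariance argument of structural inference (Fraser, 1968). For $a\in\mathbb R^n$, let $F(a,t)$ be the probability of $\{c^\top v\le t\}$ under the density proportional to $\pi_0(a-v)e^{-v^\top Qv/\epsilon}$. It is continuous in $t$. Moreover,

$$F(z^*,t)=P_*(c^\top v\le t),\qquad F(a+v',t+c^\top v')=F(a,t)\quad\text{for }v'\in V.\tag{A4}$$

Let $\xi\sim N(0,\epsilon Q^+/2)$ be independent of $z^*$, where $Q^+$ is the pseudo-inverse. We claim that $F(z^*+\xi,c^\top\xi)$ is uniform on $(0,1)$.

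Take a probability density $\varphi$ on $V$, and write $a_V$ for the projection of $a$ onto $V$. Give $(a,v)$ the joint density proportional to

$$\varphi(a_V)\,\pi_0(a-v)\,e^{-v^\top Qv/\epsilon}.$$

Change variables to $(a-v,v_{V^\perp},v_V)$ and integrate out $v_V$. This shows that the density is normalizable, and that $(a-v,v_{V^\perp})$ has the law of $(z^*,\xi)$. By (A4),

$$F(a,c^\top v)=F(a-v+v_{V^\perp},\,c^\top v_{V^\perp}).$$

The left side is uniform given $a$, by the probability integral transform. This proves the claim.

*Step 3: removing the perturbation.* Let $|t|\le\kappa\sqrt\epsilon$ and $\xi_t=\xi+(t-c^\top\xi)v_0$. By (A4), $F(z^*+\xi_t,t)$ is uniform.

Let $\mathcal I$ bound the Fisher information of each error. For a fixed vector $a$,

$$\mathrm{TV}(z^*+a,z^*)\le\tfrac12\int|a^\top\nabla\pi_0|\le\tfrac12\sqrt{\mathcal I}\,\|a\| .$$

Since $\xi_t$ is independent of $z^*$, the total variation distance of $F(z^*,t)$ from the uniform law is at most

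$$\tfrac12\sqrt{\mathcal I}\,\mathbb E\|\xi_t\|\le\tfrac12C\sqrt\epsilon,\qquad C=\sqrt{\mathcal I}\,(1+\kappa\|v_0\|)\big(1+\sqrt{\operatorname{tr}Q^+}\big).$$

*Step 4: the learned network.* Suppose $\Delta(\hat w)\le\delta$, and write $b^*=b(u^*)$. By (5) and Markov's inequality, $|b(u_{\bar\theta})-b^*-c^\top v|<\kappa\sqrt\epsilon$ with $P_{\hat w}$-probability at least $1-\delta$. Together with $\mathrm{TV}(P_{\hat w},P_*)\le\delta$, this gives

$$F(z^*,-\kappa\sqrt\epsilon)-2\delta\le P_{\hat w}\{b(u_{\bar\theta})<b^*\}\le P_{\hat w}\{b(u_{\bar\theta})\le b^*\}\le F(z^*,\kappa\sqrt\epsilon)+2\delta .$$

Let $q_\beta$ be the lower fiducial $\beta$-quantile. If $F(z^*,\kappa\sqrt\epsilon)<\beta-2\delta$, then $b^*<q_\beta$. If $b^*\le q_\beta$, then $F(z^*,-\kappa\sqrt\epsilon)\le\beta+2\delta$.

By Step 3, both $\Pr(b^*<q_\beta)$ and $\Pr(b^*\le q_\beta)$ differ from $\beta$ by at most

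$$\tfrac12C\sqrt\epsilon+2\delta+\Pr\{\Delta(\hat w)>\delta\}.$$

Apply this with $\beta=\alpha/2$ and $\beta=1-\alpha/2$. ∎

## A5 Proof of Theorem 3.5

The law of $\zeta$ does not depend on $m$, so all the data sets can be realized with the same $\zeta$. Choose $\delta_m\to0$ with $\Pr\{\Delta(\hat w)>\delta_m\}\to0$. It suffices to prove convergence for fixed $\zeta$, along any sequence of data and weights with $\Delta(w)\le\delta_m$.

*Step 1: reduction to sensor averages.* Let $\bar z\in\mathbb R^S$ be the sensor averages of $z$. Put

$$v=\zeta-\sqrt m\,\bar z,\qquad v(u)=\sqrt m\{\mathcal S(u)-\mu^*\}.$$

The misfit is the within-sensor sum of squares of $y-z$, plus

$$e(v,u)=\|v-v(u)\|^2+\lambda\rho(u)^2 .$$

Let $D(v)=\inf_ue(v,u)$. Then $\mathcal E-U_*=e-D$. Gaussian averages are independent of within-sensor deviations, so under $P_*$ the vector $v$ has density proportional to

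$$\exp\{-\|v-\zeta\|^2/(2\sigma^2)-D(v)/\epsilon\}.\tag{A5}$$

*Step 2: bounds on $D$.* Near zero, $M-\mu^*$ is the graph of a $C^1$ map $\phi$ from $\mathcal T$ to $\mathcal T^\perp$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Choose $c_1\le c_0/2$ so that this description holds, with $\|\nabla\phi\|\le1$, up to radius $2c_1$. Put

$$M_m=\sqrt m(M-\mu^*),\qquad\phi_m(t)=\sqrt m\,\phi(t/\sqrt m).$$

Then $\phi_m\to0$ uniformly on bounded sets.

For $\|v\|\le c_1\sqrt m$, write $v=t+\phi_m(t)+\sqrt\epsilon\,\xi$, with $t\in\mathcal T$ and $\xi\in\mathcal T^\perp$. Exact solutions give $D(v)\le\epsilon\|\xi\|^2$.

For a lower bound, it is enough to consider $u$ with $e(v,u)\le e(v,u^*)=\|v\|^2$. Such $u$ have $\|\mathcal S(u)-\mu^*\|\le2c_1$ and $\rho(u)^2\le c_1^2m/\lambda$. So (S) applies for large $m$, and the Cauchy–Schwarz inequality gives

$$\mathrm{dist}(v,M_m)\le\|v-v(u)\|+\kappa\sqrt m\,\rho(u)\le(1+\kappa^2m/\lambda)^{1/2}e(v,u)^{1/2}.$$

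Only points of $M_m$ of norm at most $2\|v\|$ matter for this distance. Let $\ell_m(v)\le1$ be the supremum of $\|\nabla\phi\|$ on the ball of radius $2\|v\|/\sqrt m$. The vertical distance to a graph with Lipschitz constant $\ell$ is at most $(1+\ell^2)^{1/2}$ times the distance. Hence

$$\frac{\|\xi\|^2}{\{1+\ell_m(v)^2\}(1+\kappa^2m/\lambda)}\le\frac{D(v)}\epsilon\le\|\xi\|^2.\tag{A6}$$

*Step 3: the limit of $P_*$.* Pass to a subsequence along which $\epsilon\to\epsilon_0\in[0,1]$. The map $(t,\xi)\mapsto v$ has constant Jacobian $\epsilon^{(S-r)/2}$. By (A6), the function (A5), restricted to $\|v\|\le c_1\sqrt m$, converges pointwise in $(t,\xi)$ to

$$\exp\Big\{-\frac{\|t-\zeta_{\mathcal T}\|^2}{2\sigma^2}\Big\}\exp\Big\{-\frac{\|\sqrt{\epsilon_0}\,\xi-\zeta_\perp\|^2}{2\sigma^2}-\|\xi\|^2\Big\}.$$

For large $m$ it is dominated by $\exp\{-\|t-\zeta_{\mathcal T}\|^2/(2\sigma^2)-\|\xi\|^2/4\}$.

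On the same scale, the region $\|v\|>c_1\sqrt m$ has mass at most $C\epsilon^{-(S-r)/2}e^{-cm}$. This tends to zero because $\log(1/\epsilon)\prec n$. By dominated convergence, $v$ is tight under $P_*$, and $v_{\mathcal T}$ converges in law to $N(\zeta_{\mathcal T},\sigma^2I_{\mathcal T})$.

This limit does not depend on the subsequence. By Lemma 3.1, the same conclusions hold under $P_w$.

*Step 4: the learned solution.* Let $u=u_{\bar\theta(z)}$, with stochastic orders taken under $P_w$. Lemma 3.1 gives $\mathbb E_w\{e(v,u)-D(v)\}\le\epsilon\delta_m\to0$. With the upper bound in (A6), this yields

$$\|v-v(u)\|^2+\lambda\rho(u)^2\le\|v_\perp\|^2+o_P(1).\tag{A7}$$

So $v(u)$ is tight and $\sqrt m\,\rho(u)=o_P(1)$. By (S), $\mathrm{dist}(v(u),M_m)=o_P(1)$, and therefore $v(u)_\perp=o_P(1)$. Substituting this into (A7) gives $v(u)_{\mathcal T}=v_{\mathcal T}+o_P(1)$. A second use of (S) gives

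$$\sqrt m\{b(u)-b(u^*)\}=\nabla\tilde b(\mu^*)^\top v(u)+o_P(1)=g^\top v_{\mathcal T}+o_P(1).$$

This converges in law to $N(g^\top\zeta,\sigma^2\|g\|^2)$. The limit is continuous, so the convergence holds in Kolmogorov distance.

Finally, each fiducial quantile $q_\beta$ satisfies

$$\sqrt m\{q_\beta-b(u^*)\}-g^\top\zeta\to\sigma\|g\|\,n_\beta$$

in probability over the data, where $n_\beta$ is the standard normal $\beta$-quantile. Since $g^\top\zeta\sim N(0,\sigma^2\|g\|^2)$, the coverage tends to $1-\alpha$. ∎

## A6 Collocation

Suppose $\rho(u)^2=\int R_u\,d\mu$, where $\mu$ is a finite measure on $\Omega$ and $u\mapsto R_u\ge0$ is continuous into $C(\Omega)$. Replace $\mu$ by discrete measures $\mu_j$ converging weakly to it, and let $U_j$ be the resulting energy. Fix the data and the networks, with $B<\infty$.

For each $z$, the functions $R_{u_{\bar\theta(z)}}$ form a compact subset of $C(\Omega)$ as $w$ varies. Integrals against $\mu_j$ converge uniformly on such a set. Dominated convergence gives

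$$\sup_w\int\pi_0\big|e^{-U_j/\epsilon}-e^{-U/\epsilon}\big|\,dz\to0 .$$

Also $\min_wL(w)>0$, by continuity and compactness. Hence the log-objectives converge uniformly in $w$, and so do the imputation laws in total variation. Sufficiently fine collocation therefore changes both $\mathrm{opt}(w)$ and the fiducial distribution by arbitrarily little.
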